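# A TRICHOTOMY OF PARAMETER THRESHOLDS FOR A HYBRID STEEPEST-DESCENT METHOD FOR TRIPLE HIERARCHICAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid steepest-descent viscosity method for a triple hierarchical variational inequality over $C=\mathrm{Fix}(T)$ gives a weight $\lambda_n$ to the inverse-strongly monotone middle level and a weight $\varepsilon_n=o(\lambda_n)$ to the top level. Under a linear error bound for $T$, its convergence theorems assume $\lambda_n^2=o(\varepsilon_n)$. We ask which sets $C$ require this restriction. For slowly varying parameters and each nonempty closed convex subset $C$ of a real Hilbert space, we find the necessary and sufficient condition for strong convergence to the solution on all problems in which $T$ has fixed point set $C$ and satisfies the error bound. Only three conditions occur. If every supporting functional of $C$ is strongly exposing, no restriction is needed. Among the other sets, affine subspaces, half-spaces and slabs require $\lambda_n^3=o(\varepsilon_n)$, and all the rest require $\lambda_n^2=o(\varepsilon_n)$, both in a block-averaged sense. Under a Hölder error bound of order $\theta$, these exponents become $1+2\theta$ and $1+\theta$. For an individual piecewise affine nonexpansive mapping of $\mathbb R^d$, the cubic condition is necessary and sufficient, unless the mapping agrees with the projection onto $C$ near every non-extreme point of $C$. In that case no restriction is needed.

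**Key Words and Phrases:** Triple hierarchical variational inequalities, hybrid steepest-descent method, nonexpansive mappings, error bounds, strongly exposed points, piecewise affine mappings.

**2020 Mathematics Subject Classification:** 49J40, 47H09, 47J25, 65K15, 52A07.

## 1. Introduction and formulations

Throughout, $H$ is a real Hilbert space. For a nonempty closed convex set $C\subset H$, we write $P_C$ for the metric projection and $d_C$ for the distance function. For $A:H\to H$ we put
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,c-x\rangle\ge0\ \ \forall c\in C\}.$$
Building on Yamada's hybrid steepest-descent method [14], Iiduka [7] studied the following problem.

**Problem 1.1.** *Suppose that*

- (A1) *$A_1:H\to H$ is $\alpha$-inverse-strongly monotone, that is, $\langle A_1x-A_1y,x-y\rangle\ge\alpha\|A_1x-A_1y\|^2$ with $\alpha>0$;*
- (A2) *$A_2:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian;*
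- (A3) *$T:H\to H$ is nonexpansive and $C:=\mathrm{Fix}(T)\neq\emptyset$;*
- (A4) *$S:=\mathrm{VI}(C,A_1)\ne\emptyset$.*

*Find the unique point $x^*$ of $\mathrm{VI}(S,A_2)$.*

Ceng, Ansari, Petruşel and Yao [6] proposed an iteration, recalled as Algorithm 3.1 below, in which $A_1$ has weight $\lambda_n$ and $A_2$ has weight $\varepsilon_n$. Their Theorems 3.1 and 3.2 assume bounded iterates, slowly varying parameters, a linear error bound, and
$$\lambda_n^2=o(\varepsilon_n),\qquad \varepsilon_n=o(\lambda_n). \tag{1.1}$$
We use the following error bound, where $0<\theta\le1$. The hypothesis of [6, Theorem 3.1] implies $(E_1)$.

$(E_\theta)$ *For every bounded set $B\subset H$ there is $K$ such that $d_C(x)\le K\|x-Tx\|^\theta$ for all $x\in B$.*

The second relation in (1.1) expresses the priority of $A_1$ over $A_2$. The first forbids making that priority too strong, and nothing in Problem 1.1 suggests such a restriction.

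**Question 1.2.** *Which sets $C$ require the restriction $\lambda_n^2=o(\varepsilon_n)$, and what replaces it for the other sets?*

Restrictions of the form $\lambda_n^{1+\theta}=o(\varepsilon_n)$ are familiar in hierarchical fixed point theory; see Maingé and Moudafi [8] and Marino and Xu [9]. They are related to the conditions of Cabot [5] and of Attouch and Czarnecki [2] for multiscale methods, and to their versions in terms of the Fitzpatrick function [1, 10]. The idea that a penalty whose stiffness varies along a segment can move trajectories along that segment appears in a planar example of Attouch, Cabot and Czarnecki [1]. Our counterexamples develop this idea. For a related trilevel iteration, Shafiei, Kungurtsev and Mareček [12] obtain an improved rate when the solution sets of both lower levels are affine. We make no structural assumption on $S$. We are not aware of an earlier classification by fixed point sets, or of an earlier cubic threshold.

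We answer Question 1.2 for every closed convex set in every real Hilbert space. We keep the remaining parameter conditions of [6], in a weaker form, and do not assume that the iterates are bounded. To illustrate the answer, let $\lambda_n=n^{-p}$ and $\varepsilon_n=n^{-q}$ with $0<p<q$ and $p+q<1$. Theorem 3.1 shows that the method solves all problems with $\mathrm{Fix}(T)=C$ and $(E_\theta)$ exactly in the following ranges.

| Set $C$ (see Definition 2.1) | Examples | Exact range |
|---|---|---|
| round | point, ball | all $q$ |
| flat | line or strip in $\mathbb R^2$ | $q<(1+2\theta)p$ |
| any other | segment in $\mathbb R^2$, circular cylinder in $\mathbb R^3$ | $q<(1+\theta)p$ |

Sufficiency in the last row is essentially known. The main points are the wider range in the second row, its sharpness, and the fact that no set in the last row permits any improvement. Theorem 4.1 then determines the exact condition for each individual piecewise affine mapping of $\mathbb R^d$. For such mappings $q<3p$ always suffices, whatever the shape of $C$.

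## 2. Preliminaries

We use standard facts from [3]: the demiclosedness principle, Browder's fixed point theorem, Minty's lemma, and the properties of projections, proximal mappings and Moreau envelopes. The letter $M$ denotes a constant that may change from line to line.

**Definition 2.1.** Let $C\subset H$ be nonempty, closed and convex.

(a) A *supporting pair* is a pair $(x,v)$ with $x\in C$, $v\ne0$ and $\langle v,c-x\rangle\ge0$ for all $c\in C$. Its *face* is $\{c\in C:\langle v,c-x\rangle=0\}$. The pair is *strongly exposing* if $c_j\in C$ and $\langle v,c_j-x\rangle\to0$ imply $c_j\to x$.

(b) $C$ is *round* if all its supporting pairs are strongly exposing.

(c) $C$ is *flat* if it is not round and is either an affine subspace or a set $\{x:\langle u,x\rangle\in J\}$, where $u\neq0$ and $J$ is a closed interval.

In finite dimension, a set is round exactly when its boundary contains no nondegenerate segment. We write $L=\{e:C+\mathbb Re=C\}$ for the lineality space. It contains the direction of every line lying in $C$. Flat sets have $L\ne\{0\}$.

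**Definition 2.2.** Let $\varepsilon_n>0$, $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. Divide the indices into the *blocks*
$$I_k=\Big\{n:\ k\le\sum_{j<n}\varepsilon_j<k+1\Big\}.$$
A nonnegative sequence $\{s_n\}$ is *negligible* if $\sum_{n\in I_k}s_n\to0$ as $k\to\infty$.

Since $\sum_{n\in I_k}\varepsilon_n\to1$, this is a block-averaged form of $s_n=o(\varepsilon_n)$. Sequences that are summable, $o(\varepsilon_n)$ or $o(\varepsilon_{n+1})$ are negligible.

**Proposition 2.1.**

(a) *In Problem 1.1, $I-\lambda A_1$ is nonexpansive for $0\le\lambda\le2\alpha$, and $I-\varepsilon A_2$ is $(1-\eta\varepsilon/2)$-Lipschitzian for $0\le\varepsilon\le\eta/\kappa^2$.*

(b) *Put $v=A_1x^*$. For $c\in C$,*
$$\langle A_1c,c-x^*\rangle\ge\alpha\|A_1c-v\|^2+\langle v,c-x^*\rangle\ge0 .$$
*The left side vanishes exactly when $c\in S$, and $A_1=v$ on $S$.*

(c) *Let $\phi$ be continuous and convex, with $\phi=0$ on $C$ and $\phi\ge\sigma d_C^{1+1/\theta}$ for some $\sigma>0$. Then $T=\mathrm{prox}_\phi$ has fixed point set $C$ and satisfies $(E_\theta)$. More precisely,*
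$$d_C(x)\le\|x-Tx\|+(\|x-Tx\|/\sigma)^\theta\qquad(x\in H).$$

(d) [4, Lemma 2.3] *Let $\phi,F$ be continuous and convex, let $\lambda>0$, and let $\lambda\nabla F$ be $1$-Lipschitzian. For $x^+=\mathrm{prox}_\phi(x-\lambda\nabla F(x))$ and every $z$,*
$$\|x^+-z\|^2\le\|x-z\|^2-2\big[(\phi+\lambda F)(x^+)-(\phi+\lambda F)(z)\big].$$

*Proof.* Part (a) follows by expanding squares. The inequality in (b) follows from (A1) and $x^*\in S$. If $c\in S$, its left side is nonpositive. Conversely, if the left side vanishes, then $A_1c=v$ and $\langle v,c-x^*\rangle=0$, so $c\in S$. For (c), the inclusion $x-Tx\in\partial\phi(Tx)$ gives
$$\sigma d_C(Tx)^{1+1/\theta}\le\phi(Tx)\le\|x-Tx\|\,d_C(Tx).\qquad\square$$

The next lemma is a block version of Xu's lemma [13].

**Lemma 2.1.** *Let $a>0$ and let $\{s_n\}$ be negligible. There are numbers $\sigma_N\to0$ with the following property for all large $N$. If $b\ge0$, $N<N'\le\infty$, and nonnegative numbers $r_n$ satisfy*
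$$r_{n+1}\le(1-a\varepsilon_n)r_n+a\varepsilon_nb+s_n\qquad(N\le n<N'),$$
*then $r_{n+1}\le\max\{r_N,b\}+\sigma_N$ for these $n$. If $N'=\infty$, then $\limsup r_n\le b$.*

*Proof.* Take $N$ so large that $\varepsilon_n\le\min\{1,1/a\}$ for $n\ge N$. For $n\in I_m$ with $N\le n\le N'$, iteration gives
$$(r_n-b)_+\le(r_N-b)_+\prod_{j=N}^{n-1}(1-a\varepsilon_j)+\sum_{k\le m}e^{-a(m-k-2)}\sum_{j\in I_k,\ j\ge N}s_j .$$
The product tends to zero, as do the block sums. Both assertions follow. $\square$

**Lemma 2.2.** *If a nonexpansive mapping $G:H\to H$ fixes every point of a line $x+\mathbb Re$, then $\langle Gz-z,e\rangle=0$ and $G(z+te)=Gz+te$ for all $z\in H$ and $t\in\mathbb R$.*

*Proof.* Let $t\to\pm\infty$ in $\|Gz-x-te\|^2\le\|z-x-te\|^2$ to obtain the first identity. It shows that $G(z+te)-Gz$ has component $te$ along $e$. Its norm is at most $\|te\|$, so it equals $te$. $\square$

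The geometric content of the trichotomy lies in the following lemma.

**Lemma 2.3.** *Let $C$ be neither round nor flat, and let $0<h_k\to0$. After a translation of $C$, there are a supporting pair $(0,v)$ with $\|v\|=1$, a constant $K\ge1$ and, for all large $k$, points $q_k\in C$ and vectors $b_k,w_k\in H$ with the following properties, where $u_k=w_k+h_kb_k$.*

- (G1) *$\langle v+u_k,q_k\rangle\le Kh_k$, and $\langle v+u_k,c\rangle\ge-Kh_k$ for all $c\in C$.*
- (G2) *$\|q_k\|\le K$, $\|b_k\|\le K$ and $\langle b_k,q_k\rangle\ge1/K$.*
- (G3) *Either all $w_k$ vanish, or $\|w_k\|^2\le Kh_k$ and $\langle w_k,q_k\rangle\ge h_k/K$ for all these $k$, and $\limsup_k\langle w_j,q_k\rangle\le0$ for each $j$.*

*Proof.* The face of a supporting pair $(x,v)$ always contains $x+L$. We proceed in four steps.

(I) *Suppose that the face of some pair $(x,v)$ contains a point $x'\notin x+L$.* The line through $x$ and $x'$ is not contained in $C$. Separating one of its points from $C$, we find $b$ such that $\langle b,\cdot\rangle$ is bounded below on $C$ and nonconstant on the line. After interchanging $x$ and $x'$ if necessary and translating, we have $x=0$ and $\langle b,x'\rangle>0$. Normalize $v$ and take $q_k=x'$, $b_k=b$, $w_k=0$.

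From now on, every face is a translate of $L$. If a pair $(0,v)$ is not strongly exposing, there are then $\rho>0$ and $e_j\in C$ such that
$$\|e_j\|=\rho,\qquad\langle v,e_j\rangle\to0,\qquad
\begin{cases}e_j\equiv e\in L&\text{if }L\ne\{0\},\\ e_j\rightharpoonup0&\text{if }L=\{0\}.\end{cases}\tag{2.1}$$
In the second case, shrink a minimizing sequence that stays away from $0$ to norm $\rho$. Its weak cluster points lie in the face $\{0\}$.

(II) *There are a supporting pair $(\bar x,\bar v)$, a unit vector $g\perp L$ and points $c(t)\in C$ such that*
$$c(t)=\bar x+tg+o(t),\qquad\langle\bar v,c(t)-\bar x\rangle=O(t^2)\qquad(t\to0).\tag{2.2}$$

Work in $L^\perp$ and put $D=C\cap L^\perp$, so that $C=D+L$. Since $C$ is neither round nor flat, $\dim L^\perp\ge2$, and $D$ is neither a singleton nor $L^\perp$.

Suppose that $P_D$ is locally constant outside $D$. Take $z\notin D$ and put $x=P_Dz$. The set $\{\nu\ne0:P_D(x+\nu)=x\}$ is then nonempty, open and closed in the connected set $L^\perp\setminus\{0\}$. This forces $D=\{x\}$, a contradiction.

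Hence $P_D$ is nonconstant on some segment disjoint from $D$. A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. We can therefore choose $z\notin D$ and $\xi$ so that $c(t)=P_D(z+t\xi)$ has a unit derivative $g$ at $0$. Put $v(t)=c(t)-z-t\xi$. Since $\langle v(t),c(0)-c(t)\rangle\ge0$,
$$0\le\langle v(0),c(t)-c(0)\rangle\le\langle v(0)-v(t),c(t)-c(0)\rangle=O(t^2).$$
Take $\bar x=c(0)$ and $\bar v=v(0)/\|v(0)\|$.

(III) *Suppose that $(\bar x,\bar v)$ is strongly exposing.* Then $L=\{0\}$, and convexity gives $\tau>0$ such that $\langle\bar v,c-\bar x\rangle\ge\tau(\|c-\bar x\|-1)$ on $C$. Since $C$ is not round, another supporting pair is not strongly exposing. Translate and normalize it to $(0,v)$.

From (2.1), choose $q_k=e_{j(k)}$ with $j(k)\to\infty$ and $\langle v,q_k\rangle\le h_k$. Put $b_k=\bar v+\tau q_k/\rho$ and $w_k=0$. The functionals $\langle b_k,\cdot\rangle\ge\langle\bar v,\cdot\rangle-\tau\|\cdot\|$ are uniformly bounded below on $C$, and $\langle b_k,q_k\rangle\to\tau\rho$. Thus (G1)–(G3) hold.

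(IV) *Suppose that $(\bar x,\bar v)$ is not strongly exposing.* Translate so that $\bar x=0$, and take $v=\bar v$. Define
$$C_h=\{c\in C:\langle v,c\rangle\le h\},\qquad Z_h=\{c\in C_h:\|c\|+\tau\sqrt h\le2|\langle g,c\rangle|\}.$$
By (2.2), we can fix $\tau>0$ so that $c(2\tau\sqrt h)\in Z_h$ for all small $h$.

We have $\sup_{c\in Z_h}\|c\|\to0$ as $h\to0$. Otherwise, shrinking points of $Z_h$ to a fixed positive norm and taking a weak cluster point would give a point of the face $L$ that is not orthogonal to $g$.

Choose $c_k\in Z_{h_k}$ such that $|\langle g,c_k\rangle|$ exceeds half the supremum of $|\langle g,\cdot\rangle|$ on $Z_{h_k}$. Then $c_k\to0$. Put $\delta=\tau\sqrt{h_k}$. The definition of $Z_{h_k}$ gives $\delta\le|\langle g,c_k\rangle|$. No $c\in C_{h_k}$ satisfies $\|c+4c_k\|\le\delta$. Indeed, such a point would satisfy
$$\|c\|+\delta\le4\|c_k\|+2\delta\le8|\langle g,c_k\rangle|-2\delta\le2|\langle g,c\rangle|.$$
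It would thus belong to $Z_{h_k}$ and have $|\langle g,c\rangle|\ge3|\langle g,c_k\rangle|$, contrary to the choice of $c_k$.

By separation, there is a unit vector $\nu$ with $\langle\nu,c+4c_k\rangle\ge\delta$ for $c\in C_{h_k}$. In particular $4\langle\nu,c_k\rangle\ge\delta$. The vector $u_k=h_k\nu/(4\langle\nu,c_k\rangle)$ satisfies
$$\|u_k\|\le\sqrt{h_k}/\tau,\qquad\langle u_k,c_k\rangle=h_k/4,\qquad\langle u_k,c\rangle\ge-h_k\quad(c\in C_{h_k}).$$
Since $L\subset C_{h_k}$, we have $u_k\perp L$. If $c\in C$ and $t=\langle v,c\rangle>h_k$, applying the last inequality to $h_kc/t$ gives $\langle u_k,c\rangle\ge-t$. Hence $\langle v+u_k,c\rangle\ge-h_k$ on all of $C$.

By (2.1), choose $e'_k=e_{j(k)}$ with $j(k)\to\infty$, $\langle v,e'_k\rangle\le h_k$ and $|\langle u_k,e'_k\rangle|\le h_k/8$. Put
$$q_k=\frac{c_k+e'_k}{2},\qquad b_k=\frac{e'_k}{16\rho^2},\qquad w_k=u_k-h_kb_k .$$
Then $h_k/16\le\langle u_k,q_k\rangle\le3h_k/16$ and $\langle b_k,q_k\rangle\to1/32$. Consequently $\langle w_k,q_k\rangle\ge(1/32-o(1))h_k$. Also $\|w_k\|^2=O(h_k)$. Finally, $\lim_k\langle w_j,q_k\rangle$ equals $0$ if $L=\{0\}$, and $-h_j/32$ otherwise. This proves (G1)–(G3). $\square$

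## 3. Iterative methods over a prescribed fixed point set

We consider [6, Algorithm 3.1], writing $\varepsilon_n$ for the product $\alpha_n\mu_n$ used there.

**Algorithm 3.1.**

*Step 0.* Fix a contraction $f:H\to H$, a point $x_0\in H$, and parameters $\lambda_n,\varepsilon_n>0$ and $\beta_n,\gamma_n\ge0$ with $\beta_n+\gamma_n\le1$.

*Step 1.* For $n=0,1,\dots$, put $T_n=T(I-\lambda_nA_1)$ and
$$y_n=\beta_nx_n+\gamma_nf(x_n)+(1-\beta_n-\gamma_n)T_nx_n,\qquad x_{n+1}=y_n-\varepsilon_nA_2y_n .$$

Put $\Delta_n=|\varepsilon_{n+1}-\varepsilon_n|+|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|$. We call the parameters *admissible* if

- (P1) $\lambda_n\to0$, $\varepsilon_n=o(\lambda_n)$, $\sum\varepsilon_n=\infty$, $\gamma_n=o(\varepsilon_n)$ and $\limsup\beta_n<1$;
- (P2) the sequences $|1/\lambda_{n+1}-1/\lambda_n|$ and $\Delta_n/\lambda_{n+1}$ are negligible.

The parameter hypotheses of each of [6, Theorems 3.1 and 3.2] imply admissibility. **All parameters below are assumed admissible.** We call them *valid for $T$* if $x_n\to x^*$ strongly for all $A_1,A_2$ satisfying (A1), (A2) and (A4), all contractions $f$, and all $x_0$.

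**Theorem 3.1.** *Let $C\subset H$ be nonempty, closed and convex, and let $0<\theta\le1$. Admissible parameters are valid for every nonexpansive $T$ satisfying $\mathrm{Fix}(T)=C$ and $(E_\theta)$*

(a) *always, if $C$ is round;*

(b) *if and only if $\{\lambda_n^{1+2\theta}\}$ is negligible, if $C$ is flat;*

(c) *if and only if $\{\lambda_n^{1+\theta}\}$ is negligible, if $C$ is neither round nor flat.*

We need three auxiliary results. Put $a=\eta/2$ and write the algorithm as $x_{n+1}=W_nx_n$. Uniformly on bounded sets,
$$W_nx=\beta_nx+(1-\beta_n)T_nx+O(\varepsilon_n).\tag{3.1}$$
For large $n$, the mapping $W_n$ is $(1-a\varepsilon_n)$-Lipschitzian. Hence the distance between any two orbits tends to zero, even if they start at different times. To prove convergence, it suffices to treat the *$N$-orbit*, defined by $x_N=x^*$, for one large $N$.

For $n\in I_k$, let $\bar\lambda_n=\min_{j\in I_k}\lambda_j$. By (P2), $1/\bar\lambda_n-1/\lambda_n\to0$. Therefore
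$$0\le\lambda_n-\bar\lambda_n=o(\lambda_n^2).\tag{3.2}$$

The first result adapts the asymptotic regularity argument of [6, 7].

**Lemma 3.1.** (a) *For each $R>0$ there is $M_0$ such that the following holds for all large $N$. If the points $x_N,\dots,x_n$ of the $N$-orbit lie within distance $R$ of $x^*$, then*
$$\|x_{n+1}-x_n\|\le M_0\lambda_n,\qquad\|x_n-Tx_n\|\le M_0\lambda_n.$$

(b) *Every bounded orbit satisfies $\|x_n-T_nx_n\|=o(\lambda_n)$ and $\limsup\langle A_1x_n,x_n-c\rangle\le0$ for each $c\in C$. Its weak cluster points belong to $S$.*

*Proof.* On the ball of radius $R$ about $x^*$,
$$\|W_{n+1}x-W_nx\|\le M(|\lambda_{n+1}-\lambda_n|+\Delta_n).$$
Put $r_n=\|x_{n+1}-x_n\|/\lambda_n$. If $x_n$ and $x_{n+1}$ lie in this ball, comparison of $x_{n+2}$ and $x_{n+1}$ with $W_nx_{n+1}$ gives
$$r_{n+1}\le(1-a\varepsilon_n)r_n+M\Big(\Big|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big|+\frac{\Delta_n}{\lambda_{n+1}}\Big).$$
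For the $N$-orbit, $r_N\le\|A_1x^*\|+o(1)$ by (3.1). Lemma 2.1, (3.1) and $\|T_nx-Tx\|\le\lambda_n\|A_1x\|$ now give (a).

For a bounded orbit, Lemma 2.1 gives $r_n\to0$. Hence $\|x_n-T_nx_n\|=o(\lambda_n)$, and weak cluster points lie in $C$ by demiclosedness. For $c\in C$,
$$\|T_nx-c\|^2\le\|x-c\|^2-2\lambda_n\langle A_1x,x-c\rangle+\lambda_n^2\|A_1x\|^2.\tag{3.3}$$
Taking $x=x_n$ and dividing by $\lambda_n$ yields the asserted upper limit. By monotonicity, every weak cluster point $\hat x$ satisfies $\langle A_1c,\hat x-c\rangle\le0$ for all $c\in C$. Minty's lemma gives $\hat x\in S$. $\square$

Case (i) of the next proposition is the classical estimate. In case (ii), the iterates are compared with points that may lie outside $C$. Inverse-strong monotonicity then makes the error quadratic in the distance of these points from $x^*$.

**Proposition 3.1.** *Assume $(E_\theta)$ and put $v=A_1x^*$. Each of the following conditions implies $x_n\to x^*$.*

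(i) *$\{\lambda_n^{1+\theta}\}$ is negligible.*

(ii) *$\{\lambda_n^{1+2\theta}\}$ is negligible, and for small $\lambda>0$ there are points $p(\lambda)=T(p(\lambda)-\lambda v)$ with $\|p(\lambda)-x^*\|=O(\lambda^\theta)$.*

(iii) *For small $\lambda>0$ there are $p(\lambda)\in S$ such that $T(p(\lambda)-tv)=p(\lambda)$ for $0\le t\le2\lambda$, and $p(\lambda)\to x^*$ as $\lambda\to0$.*

(iv) *Every bounded sequence $c_j\in C$ with $\langle A_1c_j,c_j-x^*\rangle\to0$ converges strongly to $x^*$.*

*Proof.* Put $p_n=x^*$ in case (i), and $p_n=p(\bar\lambda_n)$ in cases (ii) and (iii). Then $p_n\to x^*$. Since $p_n$ is constant on each block, $\|p_{n+1}-p_n\|$ is negligible.

(I) *In cases (i)–(iii), for any $R$ and $M_0$ there is a negligible sequence $\{s_n\}$ such that, for large $n$,*
$$\|T_nx-p_n\|^2\le\|x-p_n\|^2+s_n\tag{3.4}$$
*whenever $\|x-x^*\|\le R$ and $\|x-Tx\|\le M_0\lambda_n$.*

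For such $x$, the error bound gives
$$\langle v,x-x^*\rangle\ge-\|v\|d_C(x)\ge-M\lambda_n^\theta.\tag{3.5}$$
In case (i), (3.3), monotonicity and (3.5) allow $s_n=M\lambda_n^{1+\theta}$. In case (iii), $T_np_n=p_n$ for large $n$, so we take $s_n=0$.

In case (ii), put $u=A_1x-v$ and $\delta=\lambda_n-\bar\lambda_n$. By (3.2), $0\le\delta\le\lambda_n^2$ for large $n$. We have
$$\begin{aligned}\|T_nx-p_n\|^2&\le\|x-p_n-\lambda_nu-\delta v\|^2\\
&\le\|x-p_n\|^2-2\lambda_n\langle u,x-p_n\rangle-2\delta\langle v,x-p_n\rangle+2\lambda_n^2\|u\|^2+2\delta^2\|v\|^2.\end{aligned}$$
By (A1),
$$\langle u,x-p_n\rangle\ge\alpha\|u\|^2-\|u\|\,\|p_n-x^*\|\ge\frac\alpha2\|u\|^2-M\lambda_n^{2\theta}.$$
By (3.5), $\langle v,x-p_n\rangle\ge-M\lambda_n^\theta$. Once $\lambda_n\le\alpha/2$, the terms containing $\|u\|^2$ have a nonpositive sum. The remaining error is $O(\lambda_n^{1+2\theta}+\lambda_n^{2+\theta}+\lambda_n^4)=O(\lambda_n^{1+2\theta})$. This proves (3.4).

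(II) *Convergence in cases (i)–(iii).* Choose $R>1$ such that $b:=2R\|A_2x^*\|/a$ satisfies $b+2\le(R-1)^2$. Consider the $N$-orbit, and suppose that $x_N,\dots,x_n$ lie within distance $R$ of $x^*$. Put $r_n=\|x_n-p_n\|^2$. Lemma 3.1(a), (3.4) and convexity give $\|y_n-p_n\|^2\le r_n+M\gamma_n+s_n$. Moreover, Proposition 2.1(a) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give
$$\|x_{n+1}-p_n\|^2\le(1-a\varepsilon_n)\|y_n-p_n\|^2+2\varepsilon_n\langle A_2p_n,p_n-x_{n+1}\rangle.$$
Consequently
$$r_{n+1}\le(1-a\varepsilon_n)r_n+2\varepsilon_n\langle A_2x^*,x^*-x_n\rangle+s'_n,\tag{3.6}$$
where
$$s'_n=s_n+M\big(\gamma_n+\|p_{n+1}-p_n\|+\varepsilon_n\|p_n-x^*\|+\varepsilon_n\lambda_n\big)$$
is negligible and independent of $N$.

Take $N$ so large that $\|p_n-x^*\|\le1$ for $n\ge N$, and $\sigma_N\le1$ in Lemma 2.1. That lemma gives $r_{n+1}\le b+2$, so $\|x_{n+1}-x^*\|\le R$. By induction, the orbit is bounded. Lemma 3.1(b) now gives $\limsup\langle A_2x^*,x^*-x_n\rangle\le0$. Applying Lemma 2.1 to a tail of (3.6), with arbitrarily small $b>0$, we obtain $r_n\to0$.

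(III) *Convergence in case (iv).* There is $m>0$ such that $\langle A_1c,c-x^*\rangle\ge2m$ for $c\in C$ with $1/2\le\|c-x^*\|\le3$. Let $N$ be large, and suppose that the $N$-orbit has stayed within distance $2$ of $x^*$ up to time $n$.

If $\|x_n-x^*\|\le1$, then $\|x_{n+1}-x^*\|\le2$ by Lemma 3.1(a). Otherwise, $d_C(x_n)\le M\lambda_n^\theta$ implies $\langle A_1x_n,x_n-x^*\rangle\ge m$. Then (3.1) and (3.3) give
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\beta_n)m\lambda_n+M\varepsilon_n\le4 .$$
Thus the orbit is bounded and $d_C(x_n)\to0$. By Lemma 3.1(b) and Proposition 2.1(b), condition (iv) applies to $c_n=P_Cx_n$. Hence $x_n\to x^*$. $\square$

The quadratic error in case (ii) can produce an actual drift.

**Lemma 3.2.** *Let $(0,v)$ be a supporting pair of $C=\mathrm{Fix}(T)$, and let $e\perp v$ be a unit vector. Assume that*

(a) *$\langle Tz-z,e\rangle=0$ for all $z$ near $0$;*

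(b) *every sequence $z_n\to0$ with $\|z_n-T(z_n-\lambda_nv)\|=o(\lambda_n)$ satisfies $\liminf d_{\mathbb Re}(z_n)/\lambda_n^\theta>0$.*

*If the parameters are valid for $T$, then $\{\lambda_n^{1+2\theta}\}$ is negligible.*

*Proof.* Consider the solid paraboloid $\Pi=\{se+\zeta:\zeta\perp e,\ s\le-\|\zeta\|^2/2\}$. Take
$$A_1x=v+P_\Pi(x+e),\qquad A_2=I,\qquad f=0.$$
The operator $A_1$ is $1$-inverse-strongly monotone and $A_10=v$. Hence $0\in S$ and $x^*=0$. By validity, $x_n\to0$.

Write $x_n=t_ne+\xi_n$ with $\xi_n\perp e$. Since $A_1x_n\to v$, Lemma 3.1(b) and assumption (b) give $\|\xi_n\|\ge c\lambda_n^\theta$ for some $c>0$ and all large $n$.

For large $n$, we have $x_n+e\notin\Pi$, so $P_\Pi(x_n+e)=-\frac12\|\zeta_n\|^2e+\zeta_n$ with $\zeta_n\perp e$ and $\zeta_n\to0$. The outer normal at this point is $e+\zeta_n$. Comparing components gives
$$\xi_n=\big(2+t_n+\tfrac12\|\zeta_n\|^2\big)\zeta_n .$$
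Thus eventually $\langle A_1x_n,e\rangle=-\frac12\|\zeta_n\|^2\le-\|\xi_n\|^2/18$. By assumption (a),
$$\begin{aligned}t_{n+1}&=(1-\varepsilon_n)\big[(1-\gamma_n)t_n-(1-\beta_n-\gamma_n)\lambda_n\langle A_1x_n,e\rangle\big]\\
&\ge t_n-(\varepsilon_n+\gamma_n)|t_n|+c'\lambda_n^{1+2\theta}\end{aligned}$$
with $c'>0$. Sum over a block and use $t_n\to0$. $\square$

**Proof of Theorem 3.1.** The algorithm is compatible with translations of $H$, which we use freely. There are four steps.

(I) *Sufficiency.* Proposition 3.1(i) covers (c). If $v=A_1x^*=0$, Proposition 3.1(iii) applies with $p(\lambda)=x^*$. Assume therefore that $v\ne0$. If $C$ is round, Proposition 2.1(b) shows that Proposition 3.1(iv) applies. This proves (a).

Let $C$ be flat and $x^*=0$. Then $v\in L^\perp$, and $T(L^\perp)\subset L^\perp$ by Lemma 2.2. It suffices to find, for small $\lambda>0$, a point $z$ with
$$z-Tz=-\lambda v,\qquad\|z\|=O(\lambda^\theta).\tag{3.7}$$
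Indeed, Proposition 3.1(ii) then applies with $p(\lambda)=Tz$.

Suppose first that $C=L$, and let $B$ be the closed unit ball of $L^\perp$. By $(E_\theta)$, there is $r>0$ such that $\|z-Tz\|\ge r$ on the unit sphere of $L^\perp$. Browder's theorem gives $z=P_B(Tz-\lambda v)$. If $Tz-\lambda v\notin B$, then $\|z\|=1$ and $-\lambda v=z-Tz+tz$ for some $t>0$. Since $\langle z-Tz,z\rangle\ge0$, this implies $\lambda\|v\|\ge r$. For small $\lambda$ we therefore have $z-Tz=-\lambda v$. As $\|z\|=d_C(z)$, the error bound gives (3.7).

In the other case, $L^\perp=\mathbb Rv$. For $z=-tv$ with $0\le t\le1$, we have $d_C(z)=t\|v\|$ and $\|Tz\|\le\|z\|$. Hence $z-Tz=-\chi(t)v$, where $\chi$ is continuous, $\chi(0)=0$ and $\chi(t)\ge ct^{1/\theta}$ for some $c>0$. The intermediate value theorem gives (3.7).

(II) *Necessity in (b).* Choose a supporting pair $(0,v)$ and a unit vector $e\in L$. Let $T$ be the proximal mapping of $d_C^{1+1/\theta}/(1+1/\theta)$. It satisfies $(E_\theta)$ and
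$$d_C(Tz)=\|z-Tz\|^\theta.$$
Assumption (a) of Lemma 3.2 follows from Lemma 2.2. For a sequence as in assumption (b), the last identity at $z=z_n-\lambda_nv$ gives
$$d_{\mathbb Re}(z_n)\ge d_C(z_n)=(\lambda_n\|v\|)^\theta(1+o(1)).$$
Lemma 3.2 applies.

(III) *Construction of a counterexample for (c).* Suppose that $\{\lambda_n^{1+\theta}\}$ is not negligible. Choose an increasing sequence of blocks $J_k$ with
$$\sum_{n\in J_k}\lambda_n^{1+\theta}\ge c_0>0.\tag{3.8}$$
Put $\ell_k=\min_{n\in J_k}\lambda_n$ and $h_k=\ell_k^\theta$, and apply Lemma 2.3. Note that $u_k,w_k\to0$. Define
$$z_k=q_k-5Kh_kv,\qquad\phi_k(x)=-\ell_k\big(\langle v+u_k,x\rangle+2Kh_k\big).$$
In the first alternative of (G3), put $\psi_k=0$. In the second, put $\psi_k(x)=\langle w_k,x\rangle-h_k/(2K)$.

By (G1), for all large $j$ and $k$,
$$\phi_j\le-K\ell_jh_j\ \text{ on }C,\qquad\phi_k(z_k)\ge\ell_kh_k,\qquad\phi_j(z_k)\le K\ell_j(10h_k-h_j).$$
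Thus $\phi_j(z_k)\le\phi_k(z_k)$ whenever $10h_k\le h_j$ or $10K\ell_j\le\ell_k$. In the second alternative of (G3), we also have
$$\psi_k(z_k)\ge\frac{h_k}{4K},\qquad\limsup_{k\to\infty}\psi_j(z_k)<0,\qquad\lim_{j\to\infty}\psi_j(z_k)=0.$$
Choosing a subsequence inductively, we may therefore assume that
$$\phi_j(z_k)\le\phi_k(z_k),\qquad\psi_j(z_k)\le\psi_k(z_k)\qquad\text{for all }j,k.$$

Put $\sigma=(5K)^{-1-1/\theta}$ and
$$\phi=\max\Big\{\sigma d_C^{1+1/\theta},\ \sup_j\phi_j\Big\},\qquad\psi=\max\Big\{0,\ \sup_j\psi_j\Big\}.$$
These functions are convex, finite and continuous, because the affine functions involved have bounded gradients and are nonpositive at $0$. We have $\phi=0$ on $C$ and $\psi(0)=0=\min\psi$. Since $\sigma d_C(z_k)^{1+1/\theta}\le\ell_kh_k$,
$$\phi(z_k)=\phi_k(z_k),\qquad\psi(z_k)=\psi_k(z_k).\tag{3.9}$$

Let $m=1/(2K^2)$ and $\Psi(x)=\min_y\{\psi(y)+\|x-y\|^2/(2m)\}$. Then
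$$\psi_k-\tfrac m2\|w_k\|^2\le\Psi\le\psi.\tag{3.10}$$
Define
$$T=\mathrm{prox}_\phi,\qquad F=\langle v,\cdot\rangle+\Psi,\qquad A_1=\nabla F,\qquad A_2=I,\qquad f=0.$$
By Proposition 2.1(c), $\mathrm{Fix}(T)=C$ and $(E_\theta)$ holds. The operator $A_1$ is $m$-inverse-strongly monotone and $A_10=v$. Hence $0\in S$ and $x^*=0$.

(IV) *The iterates for these data do not converge to $0$.* The affine function $\phi_k+\ell_k(\langle v,\cdot\rangle+\psi_k)$ has gradient $-\ell_kh_kb_k$. From (3.9), (3.10), (G2) and (G3), we obtain for every $x$
$$\begin{aligned}(\phi+\ell_kF)(x)-(\phi+\ell_kF)(z_k)&\ge\ell_kh_k\langle b_k,z_k-x\rangle-\tfrac m2\ell_k\|w_k\|^2\\
&\ge\ell_k^{1+\theta}\Big(\frac3{4K}-5K^2h_k-K\|x\|\Big).\end{aligned}\tag{3.11}$$

Suppose that $x_n\to0$. Then $T_nx_n\to0$ and $y_n\to0$. For $n\in J_k$, (3.2) gives $\lambda_n-\ell_k=o(\ell_k^2)$, and $F$ is bounded on bounded sets. Applying (3.11) at $x=T_nx_n$ and using Proposition 2.1(d), we find for large $k$
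$$\|T_nx_n-z_k\|^2\le\|x_n-z_k\|^2-\frac{\lambda_n^{1+\theta}}{2K}\qquad(n\in J_k).$$
Since $A_2y_n\to0$, we have $x_{n+1}=\beta_nx_n+(1-\beta_n)T_nx_n+o(\varepsilon_n)$. Thus, for some $c>0$,
$$\|x_{n+1}-z_k\|^2\le\|x_n-z_k\|^2-c\lambda_n^{1+\theta}+o(\varepsilon_n)\qquad(n\in J_k).$$
Sum over $J_k$. The telescoped difference tends to zero, because $x_n\to0$ and $\{z_k\}$ is bounded. Hence $\sum_{n\in J_k}\lambda_n^{1+\theta}\to0$, contradicting (3.8). $\square$

**Remark 3.1.** In both counterexamples, $T$ is a proximal mapping and $A_1,A_2$ are gradients of convex functions. The thresholds are therefore the same for three-level convex minimization. For $\theta=1$, the mappings constructed satisfy the global inequality $\|x-Tx\|\ge r\,d_C(x)$ of [6, Theorem 3.1].

**Remark 3.2.** Let $\lambda_n=(n+1)^{-p}$, $\varepsilon_n=(n+1)^{-q}$ and $\beta_n=\gamma_n=0$, where $0<p<q$ and $p+q<1$. These parameters are admissible, and $\{\lambda_n^s\}$ is negligible exactly when $q<sp$. This gives the table in Section 1.

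**Corollary 3.1.** *Let $T$ satisfy (A3) and $(E_1)$, and let it be Gâteaux differentiable at each fixed point. Admissible parameters are valid for $T$ whenever $\{\lambda_n^3\}$ is negligible.*

*Proof.* Let $(x,v)$ be a supporting pair and let $c\in C$. The derivative of $T$ at $x$ fixes $c-x$. Hence $z_t=x-t(c-x)$ satisfies $\|z_t-Tz_t\|=o(t)$ as $t\downarrow0$, and so $d_C(z_t)=o(t)$. It follows that $-t\langle v,c-x\rangle\ge-o(t)$, which gives $\langle v,c-x\rangle=0$.

Thus every supporting functional is constant on the affine hull of $C$. If a point $z$ of that hull lay outside $C$, the supporting pair $(P_Cz,P_Cz-z)$ would contradict this. Hence $C$ is affine, and Theorem 3.1(a) or (b) applies. $\square$

## 4. Iterative methods involving a piecewise affine mapping

A mapping of $\mathbb R^d$ is *piecewise affine* if it is affine on each of finitely many closed polyhedra covering $\mathbb R^d$. Compositions and averages of projections onto polyhedra are examples. For these mappings the exact condition can be found individually, and no error bound has to be assumed.

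**Theorem 4.1.** *Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive and piecewise affine, with $C=\mathrm{Fix}(T)\ne\emptyset$.*

(a) *If $T=P_C$ in a neighborhood of each non-extreme point of $C$, then all admissible parameters are valid for $T$.*

(b) *Otherwise, admissible parameters are valid for $T$ if and only if $\{\lambda_n^3\}$ is negligible.*

*Proof.* Robinson's theorem on polyhedral multifunctions [11], applied to $(I-T)^{-1}$, gives $K,\delta>0$ such that $d_C(x)\le K\|x-Tx\|$ whenever $\|x-Tx\|\le\delta$. Hence $(E_1)$ holds.

For $x\in C$ and small $z$, we have $T(x+z)=x+Gz$. Here $G$ is nonexpansive, positively homogeneous, and linear on each of finitely many polyhedral cones covering $\mathbb R^d$. The closed convex cone $Q=\mathrm{Fix}(G)$ agrees with $C-x$ near $0$. Consequently $P_C(x+z)=x+P_Qz$ for small $z$. Moreover, $(x,v)$ is a supporting pair exactly when $-v$ is a nonzero element of the polar cone $Q^\circ$.

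(I) *Proof of (a).* Put $v=A_1x^*$. If $S=\{x^*\}$, Proposition 3.1(iv) applies by compactness and Proposition 2.1(b).

Otherwise choose $x'\in S\setminus\{x^*\}$. For $j\ge2$, the point $c_j=x^*+(x'-x^*)/j$ belongs to the convex set $S$ and is not extreme in $C$. Hence there is $t_j>0$ such that
$$T(c_j-tv)=P_C(c_j-tv)=c_j\qquad(0\le t\le t_j).$$
Let $j(\lambda)\to\infty$ so slowly that $2\lambda\le t_{j(\lambda)}$ for small $\lambda$. Proposition 3.1(iii) applies with $p(\lambda)=c_{j(\lambda)}$.

(II) *Sufficiency in (b).* Take $x=x^*$ and $v=A_1x^*$, so that $\langle v,\cdot\rangle\ge0$ on $Q$. For $t>0$, the contraction principle gives $z_t$ with
$$(I-G)z_t+tz_t=-v.$$
Put $\zeta_t=tz_t$. Since $\langle(I-G)z_t,z_t\rangle\ge0$, we have $\|\zeta_t\|^2\le-\langle v,\zeta_t\rangle$. In particular, $\zeta_t$ is bounded. By homogeneity,
$$(I-G)\zeta_t=-t(v+\zeta_t)\to0\qquad(t\downarrow0).$$
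Every cluster point $\zeta$ therefore lies in $Q$ and satisfies $\|\zeta\|^2\le-\langle v,\zeta\rangle\le0$. Thus $\zeta_t\to0$ and $(I-G)z_t\to-v$.

The range of $I-G$ is a finite union of polyhedral cones, so it is closed. Hence $z-Gz=-v$ for some $z$. For small $\lambda$, the point $p(\lambda)=x^*+\lambda Gz$ satisfies
$$T(p(\lambda)-\lambda v)=T(x^*+\lambda z)=p(\lambda).$$
Proposition 3.1(ii) applies with $\theta=1$.

(III) *Necessity in (b).* Translate so that $x=0$ is a non-extreme point in no neighborhood of which $T$ equals $P_C$. Then $G\ne P_Q$, and $Q$ contains a line $\mathbb Re$ with $\|e\|=1$.

We claim that $G$ does not vanish identically on $Q^\circ$. Suppose it does, and let $z=k+k^\circ$ be the Moreau decomposition of any $z$. Then
$$\|Gz\|=\|Gz-Gk^\circ\|\le\|k\|.$$
Letting $t\to\infty$ in $\|Gz-tk\|^2\le\|z-tk\|^2$ gives $\langle Gz,k\rangle\ge\|k\|^2$. Hence $Gz=k=P_Qz$, a contradiction.

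Choose $v$ with $-v\in Q^\circ$ and $G(-v)\ne0$. Then $(0,v)$ is a supporting pair and $v\perp e$. Assumption (a) of Lemma 3.2 follows from Lemma 2.2 applied to $G$. Let $z_n=t_ne+\xi_n\to0$ with $\xi_n\perp e$. The same lemma gives $G(t_ne-\lambda_nv)=t_ne+\lambda_nG(-v)$. Therefore, for large $n$,
$$\|z_n-T(z_n-\lambda_nv)\|\ge\lambda_n\|G(-v)\|-2\|\xi_n\|.$$
This verifies assumption (b) of Lemma 3.2 with $\theta=1$. Validity thus forces $\{\lambda_n^3\}$ to be negligible. $\square$

**Remark 4.1.** All three behaviors occur over one fixed point set. Let $C=C_1\cap C_2$, where $C_1,C_2\subset\mathbb R^2$ are closed half-planes with nonparallel boundaries, and take the parameters of Remark 3.2. By Theorem 4.1, they are always valid for $P_{C_1}P_{C_2}$, and they are valid for $(P_{C_1}+P_{C_2})/2$ exactly when $q<3p$. By Theorem 3.1(c), they are valid for all nonexpansive mappings with fixed point set $C$ and a linear error bound exactly when $q<2p$.
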